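# ALMOST SURE LINEAR CONVERGENCE OF AN EXTRAPOLATED PG-EXTRA ON SOLVABLE SEMIALGEBRAIC CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study consensus optimization over a fixed undirected network in which every agent owns a smooth convex term and a proximable convex term. The algorithm PG-EXTRA of Shi, Ling, Wu, and Yin treats this problem with a constant step size. Even for polynomial data, however, its distance to the solution after $k$ iterations can decay like an arbitrarily small power of $1/k$. We propose XPG-EXTRA, which pulls the PG-EXTRA iterates toward a random anchor on a prescribed schedule. Each agent forms prescribed linear combinations of its own iterates and clips them locally. We prove that if the data are semialgebraic (or subanalytic, in a sense specified below) and a minimizer exists, then with probability one all estimates converge R-linearly to a common minimizer. Strong convexity, error bounds, uniqueness, and Lagrange multipliers are not needed. The same conclusion holds for every semialgebraic nonexpansive map on a Euclidean space that has a fixed point. The constants depend on the instance and the anchor, and our bounds on them are extremely large. For unrestricted convex data, we show that the method has no guaranteed rate.

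***Index Terms***— Decentralized optimization, proximal gradient method, linear convergence, Richardson extrapolation, subanalytic geometry

## 1. INTRODUCTION

Let $n$ agents, linked by a connected undirected graph, seek a solution of

$$\underset{x\in\mathbb{R}^p}{\text{minimize}}\ \ \bar f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i=s_i+r_i. \tag{1}$$

The convex functions $s_i$ and $r_i$ are known only to agent $i$. That agent can exchange vectors with its neighbors, evaluate the Lipschitz gradient $\nabla s_i$, and evaluate

$$\operatorname{prox}_{\alpha r_i}(v)=\arg\min_x\ r_i(x)+\frac1{2\alpha}\|x-v\|_2^2. \tag{2}$$

Shi, Ling, Wu, and Yin [1, 2] introduced PG-EXTRA for this setting and obtained $o(1/k)$ rates for its running-best squared optimality residuals. Their motivating examples are geometric medians, compressive sensing, and problems with private constraints. The first two are semialgebraic, and so is the third when the constraints are polynomial inequalities or linear matrix inequalities. We show that this structure alone permits *linear* convergence, almost surely, with the step size and the per-iteration communication of PG-EXTRA.

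### 1.1. Related Work

Earlier guarantees fall into two groups. Those in the first group are linear and need a regularity condition. Restricted strong convexity suffices when $r_i=0$ [3], and strong convexity suffices when all agents share one nonsmooth term [4]. With private nonsmooth terms, linear rates follow from metric subregularity, which covers piecewise linear-quadratic data [5]. Even strong convexity does not give a dimension-independent worst-case linear rate in that setting [4].

Those in the second group are general but sublinear. Pu, Tam, and Timms [6] accelerate PG-EXTRA to $o(1/k^2)$ squared residuals, and the order $1/k^2$ is optimal in the worst case over nonexpansive maps [7]. The result closest to our setting is that of Borwein, Li, and Tam [8]. Under a Hölder error bound with exponent $\gamma<1$, averaged iterations converge in distance at the rate $O(k^{-\gamma/(2-2\gamma)})$. Semialgebraic maps satisfy such a bound on bounded sets, but $\gamma$ can be arbitrarily small. All these results need a fixed point, which for (1) means a Lagrange multiplier. See [9] for splitting methods without one.

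In centralized optimization, adaptive first-order methods attain local, nearly linear rates under quadratic growth with additional structure [10], or under fourth-order growth [11]. Cutting-plane methods reduce the objective error linearly in fixed dimension [12]. They store on the order of $p^2$ numbers, and each cut would require aggregation over the whole network.

Our construction combines several known ideas. Anchoring goes back to Browder [13] and Halpern [14]. The algebraic or definable dependence of discounted fixed points on the discount is used in [15, 16]. Extrapolation along a regularization path appears in [17, 18], and extrapolation in a fractional power of the parameter is the power series endgame of Morgan, Sommese, and Wampler [19]. Exponentially accurate invariant curves of slowly varying analytic systems come from Neishtadt's averaging method [20]; see [21] for maps. Our clipping rule is a variant of Lepski's method [22].

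### 1.2. Contributions and Paper Organization

Section 2 develops XPG-EXTRA. In each iteration an agent computes one gradient and one proximal point and broadcasts one vector. It stores a constant number of vectors. No inner product or norm is aggregated over the network, and no exponent or error-bound constant is an input.

Section 3 proves that, for almost every anchor, XPG-EXTRA converges R-linearly on each solvable convex problem with semialgebraic or suitably subanalytic data (Theorem 1). Theorem 2 gives the same result for subanalytic nonexpansive maps with a fixed point. To our knowledge, such a guarantee was not known for a first-order splitting method with a constant number of stored vectors, even in the centralized case.

The main difficulty is the cost of extrapolation. Accuracy $2^{-N}$ calls for about $N$ points of a regularization path, each known to order $N$ digits. Computing them separately takes order $N^2$ iterations. We show that a single run of $O(N)$ iterations is exponentially close to a *different* holomorphic curve whose value at zero is the same minimizer. This holds although the iteration is nonsmooth, its contraction degenerates along the path, and the dual path may be unbounded.

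Section 4 gives examples and shows that convexity alone yields no rate. Our results concern the order of convergence. The parameters are chosen to simplify the proofs and are far too conservative for computation.

### 1.3. Notation

As in [1], the local vectors $x_{(i)}\in\mathbb R^p$ are the rows of $\mathbf x\in\mathbb R^{n\times p}$, and $\mathbf x$ is *consensual* when its rows agree. Put $\mathbf s(\mathbf x)=\sum_i s_i(x_{(i)})$, $\mathbf r(\mathbf x)=\sum_i r_i(x_{(i)})$, and $\mathbf f=\mathbf s+\mathbf r$. For $G\succeq0$, write $\langle \mathbf x,\mathbf x'\rangle_G=\operatorname{trace}(\mathbf x^{\mathrm T}G\mathbf x')$, with seminorm $\|\cdot\|_G$. The Frobenius norm is $\|\cdot\|_{\mathrm F}$, and $G^\dagger$ is the pseudoinverse. Euclidean norms extend to complexified spaces as Hermitian norms.

## 2. ALGORITHM DEVELOPMENT

### 2.1. XPG-EXTRA

We keep the conditions of [1] on the mixing matrices.

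**Assumption 1 (Mixing matrices).** *The matrices $W=[w_{il}]$ and $\tilde W=[\tilde w_{il}]$ are symmetric, and their off-diagonal entries vanish outside the edges of the network. Moreover, $\operatorname{null}\{\tilde W-W\}=\operatorname{span}\{\mathbf 1\}$, $\tilde W\mathbf 1=\mathbf 1$, $\tilde W\succ0$, and $(I+W)/2\succeq\tilde W\succeq W$.*

Set $D=\tilde W-W\succeq0$ and $E=I+W-2\tilde W\succeq0$. Both annihilate $\mathbf 1$. Define the Euclidean space

$$\mathcal H=\{(\mathbf x,\mathbf y):\mathbf 1^{\mathrm T}\mathbf y=0\},\qquad \|(\mathbf x,\mathbf y)\|^2=\|\mathbf x\|_{\tilde W}^2+\|\mathbf y\|_{D^\dagger}^2 .$$

We call $\mathbf x$ the *primal part* of $(\mathbf x,\mathbf y)$. PG-EXTRA iterates the map $T(\mathbf x,\mathbf y)=(\mathbf x^+,\mathbf y^+)$ given by

$$\mathbf x^+=\operatorname{prox}_{\alpha\mathbf r}\big(\tilde W\mathbf x-\mathbf y-\alpha\nabla\mathbf s(\mathbf x)\big),\qquad \mathbf y^+=\mathbf y+D\mathbf x^+, \tag{3}$$

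starting from $\mathbf y^0=D\mathbf x^0$. Subtracting two consecutive arguments of the proximal map recovers the recursion in [1].

Fix an *anchor* $c=(\mathbf a,\mathbf b)\in\mathcal H$. For $\mu,\nu\in(0,1)$, define

$$F_{\mu,\nu,c}(z)=(I-\Lambda)Tz+\Lambda c,\qquad \Lambda(\mathbf x,\mathbf y)=(\mu\mathbf x,\nu\mathbf y). \tag{4}$$

We take $\nu$ much smaller than $\mu$. Consensus is then enforced before the primal regularization is removed, which makes multipliers unnecessary.

A *sweep* iterates (4) while $\mu$ and $\nu$ decrease slowly as powers of a parameter $t$. It then extrapolates $N+1$ of its iterates to $t=0$. Its *level* $j\ge2$ determines the constants

$$M_j=j^2\,j!,\qquad B_j=16^{M_j}.$$

**Algorithm 1: SWEEP$(j,N)$**

1. Set $M=M_j$, $B=B_j$, $K=BN$, and $(\mathbf x^K,\mathbf y^K)=(\mathbf a,\mathbf b)$.
2. For $k=K,\dots,3K-1$, set $t_k=\frac14(K/k)^{1/M}$, $\mu_k=t_k^{\,j!}$, and $\nu_k=\mu_k^{\,j}$. Each agent $i$ computes

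$$\begin{aligned}
x^+_{(i)}&=\operatorname{prox}_{\alpha r_i}\Big(\sum_l\tilde w_{il}x^k_{(l)}-y^k_{(i)}-\alpha\nabla s_i(x^k_{(i)})\Big),\\
x^{k+1}_{(i)}&=(1-\mu_k)x^+_{(i)}+\mu_ka_{(i)},\\
y^{k+1}_{(i)}&=(1-\nu_k)\Big(y^k_{(i)}+\sum_l(\tilde w_{il}-w_{il})x^+_{(l)}\Big)+\nu_kb_{(i)}.
\end{aligned}$$

3. Agent $i$ returns $\sum_{l=0}^N\omega_l\,x_{(i)}^{2K+lB}$, where

$$\omega_l=\prod_{\substack{0\le l'\le N\\ l'\ne l}}\Big[1-\Big(\frac{2N+l'}{2N+l}\Big)^{1/M}\Big]^{-1}. \tag{5}$$

A sweep takes $2B_jN$ iterations. After an initial exchange of anchors, only $\mathbf x^+$ is broadcast, because $\tilde W\mathbf x^{k+1}=(1-\mu_k)\tilde W\mathbf x^++\mu_k\tilde W\mathbf a$. The weights (5) do not depend on the data, so the output can be accumulated in one vector.

All sufficiently high levels will turn out to be accurate, but the threshold is unknown. The full algorithm therefore runs several levels. A lower level may change the estimate only by an amount comparable to the nominal accuracy of the level above it.

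**Algorithm 2: XPG-EXTRA**

1. Each agent draws independent standard Gaussian vectors $a_{(i)}$ and $b'_{(i)}$. Set $\mathbf b=D\mathbf b'$.
2. For $S=4B_2,\ 8B_2,\ 16B_2,\dots$, run the following *epoch*.
   - Set $N_j=\lfloor S/(2^jB_j)\rfloor$ and $J=\max\{j\ge2:N_j\ge1\}$.
   - Let $\mathbf v$ be the output of SWEEP$(J,N_J)$.
   - For $j=J-1,\dots,2$, run SWEEP$(j,N_j)$. Each agent $i$ projects its output onto the ball with center $v_{(i)}$ and radius $2^{1-N_{j+1}}$, and takes the result as its new $v_{(i)}$.

After $k$ iterations in total, the *estimate* $\hat{\mathbf x}^k$ is the final $\mathbf v$ of the last completed epoch, or $\mathbf a$ if there is none.

### 2.2. Special Case and Extension

When $\mathbf s=0$, the map (3) is that of P-EXTRA, and every $\alpha>0$ will be admissible.

The scheme also applies to any nonexpansive map $T$ on a Euclidean space. There is then no dual block: a sweep iterates $z^{k+1}=(1-\mu_k)Tz^k+\mu_kc$ from $z^K=c$. The extrapolation and the projections act on the whole vector $z$.

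## 3. CONVERGENCE ANALYSIS

**Assumption 2 (Convexity and step size).** *Each $r_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is proper, closed, and convex. Each $s_i$ is convex with an $L_{\mathbf s}$-Lipschitz gradient. The step size satisfies $\alpha>0$ and $\alpha L_{\mathbf s}<2\lambda_{\min}(\tilde W)$.*

**Assumption 3 (Solution existence).** *Problem (1) has a finite optimal value and a nonempty solution set $\mathcal X^*$.*

A *restricted analytic function* agrees on $[-1,1]^m$ with a function that is real analytic near that cube, and is zero elsewhere. The *globally subanalytic sets* are generated from semialgebraic sets and graphs of restricted analytic functions by products, finite unions, complements, and coordinate projections. We call these sets, and maps with such graphs, *definable*.

**Assumption 4 (Subanalytic data).** *The epigraph of each $r_i$ is definable. The restriction of each $s_i$ to every closed ball is definable.*

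This covers all semialgebraic data. It also allows any real analytic $s_i$, such as a logistic loss.

We use two published facts. A *term* is a function built from variables and real constants by sums, products, restricted analytic functions, reciprocals (with $1/0=0$), and roots of integer order (set to zero at negative arguments).

**(F1)** Sets described by first-order formulas in definable sets are definable. The boundary of a definable subset of $\mathbb R^m$ has dimension less than $m$, and hence measure zero [23, 25].

**(F2)** For every definable $g:\mathbb R^m\to\mathbb R$, there is a finite list of terms such that $g$ agrees with one of them on each set specified by fixing all their signs. This combines quantifier elimination [23] with the piecewise description of definable functions in [24, Section 2].

Throughout this section Assumptions 1–4 hold. Let $x^*$ be the projection of $\bar a=\frac1n\sum_i a_{(i)}$ onto $\mathcal X^*$, and put $\mathbf x^*=\mathbf 1(x^*)^{\mathrm T}$ and $\beta=\lambda_{\min}(\tilde W)^{1/2}\in(0,1]$.

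### 3.1. The Regularization Path

**Lemma 1 (Contraction).** *The map $T$ is nonexpansive on $\mathcal H$. Hence $F_{\mu,\nu,c}$ is a contraction with factor $1-\min\{\mu,\nu\}$ and has a unique fixed point $\zeta(\mu,\nu,c)$.*

*Proof.* Since $I-\tilde W-D=E$, the optimality condition for the proximal step in (3) is

$$\tilde W(\mathbf x-\mathbf x^+)-E\mathbf x^+-\mathbf y^+-\alpha\nabla\mathbf s(\mathbf x)\in\alpha\,\partial\mathbf r(\mathbf x^+). \tag{6}$$

Take two inputs, and denote differences by $\delta$. Let $\delta\mathbf g$ be the difference of the two gradients of $\mathbf s$. We have $\langle\delta\mathbf y^+,\delta\mathbf x^+\rangle=\langle\delta\mathbf y^+,\delta\mathbf y^+-\delta\mathbf y\rangle_{D^\dagger}$. Monotonicity of $\partial\mathbf r$ and cocoercivity of $\nabla\mathbf s$ therefore give

$$\langle\delta z-\delta z^+,\delta z^+\rangle_{\mathcal H}\ \ge\ \alpha\langle\delta\mathbf g,\delta\mathbf x^+\rangle\ \ge\ -\frac{\alpha L_{\mathbf s}}4\|\delta\mathbf x-\delta\mathbf x^+\|_{\mathrm F}^2\ \ge\ -\frac12\|\delta z-\delta z^+\|^2 .$$

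This is equivalent to $\|\delta z^+\|\le\|\delta z\|$. The second claim follows because the two blocks of $\mathcal H$ are orthogonal. ∎

**Lemma 2 (Limit without multipliers).** *For every anchor, the primal part $\mathbf x(\mu,\nu)$ of $\zeta(\mu,\nu,c)$ satisfies*

$$\lim_{\mu\downarrow0}\ \limsup_{\nu\downarrow0}\ \|\mathbf x(\mu,\nu)-\mathbf x^*\|_{\mathrm F}=0 .$$

*Proof.* Write $\zeta=(\mathbf x,\mathbf y)$ and $T\zeta=(\mathbf x^+,\mathbf y^+)$. The fixed-point equation gives

$$\mathbf x-\mathbf x^+=\mu(\mathbf a-\mathbf x^+),\qquad \mathbf y^+=\mathbf b+\nu^{-1}D\mathbf x^+. \tag{7}$$

Convexity, the descent lemma, and the step-size bound give

$$\alpha[\mathbf s(\mathbf x^+)-\mathbf s(\mathbf x^*)]\le\alpha\langle\nabla\mathbf s(\mathbf x),\mathbf x^+-\mathbf x^*\rangle+\|\mathbf x-\mathbf x^+\|_{\tilde W}^2 .$$

Add the subgradient inequality from (6), evaluated at $\mathbf x^*$, and substitute (7). Using $E\succeq0$, $E\mathbf x^*=D\mathbf x^*=0$, and $\langle\mathbf b,\mathbf x^*\rangle=0$, we obtain

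$$\alpha[\mathbf f(\mathbf x^+)-\mathbf f(\mathbf x^*)]+\langle\mathbf b,\mathbf x^+\rangle+\frac{\|\mathbf x^+\|_D^2}{\nu}+\mu(1-\mu)\|\mathbf x^+-\mathbf a\|_{\tilde W}^2\le\mu\langle\mathbf x^+-\mathbf a,\mathbf x^*-\mathbf a\rangle_{\tilde W}. \tag{8}$$

Fix $\mu$. Since $\mathbf f$ has an affine minorant, (8) shows that $\mathbf x^+$ is bounded as $\nu\downarrow0$ and that $\|\mathbf x^+\|_D^2=O(\nu)$. Every cluster point $\mathbf v$ is thus consensual, so $\langle\mathbf b,\mathbf v\rangle=0$ and $\mathbf f(\mathbf v)\ge\mathbf f(\mathbf x^*)$. With $R_0=\|\mathbf x^*-\mathbf a\|_{\tilde W}$, lower semicontinuity and (8) yield

$$\|\mathbf v-\mathbf a\|_{\tilde W}\le\frac{R_0}{1-\mu},\qquad \alpha[\mathbf f(\mathbf v)-\mathbf f(\mathbf x^*)]\le\frac{\mu R_0^2}{1-\mu}.$$

As $\mu\downarrow0$, these points stay bounded. Each of their cluster points is consensual, optimal, and within distance $R_0$ of $\mathbf a$. Because $\|\mathbf 1v^{\mathrm T}-\mathbf a\|_{\tilde W}^2=n\|v-\bar a\|_2^2+\text{const}$, the only such point is $\mathbf x^*$. The first identity in (7) transfers the conclusion from $\mathbf x^+$ to $\mathbf x$. ∎

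### 3.2. Holomorphic Extension of the Path

Given positive integers $q,m,\ell$ and $\eta\in(0,1)$, consider the substitution

$$\mu=\sigma^q,\qquad \nu=(\sigma^m\tau)^q,\qquad w=\nu^\ell u. \tag{9}$$

A *horn* is the image of $\{0<\sigma,\tau<\eta,\ u\in(-\eta,\eta)^d\}$ under (9). A real function $g(\mu,\nu,w)$ is *regular* if, on some horn,

$$g=\nu^{-P}G(\sigma,\tau,u), \tag{10}$$

where $P\ge0$ is an integer and $G$ is holomorphic on the complex polydisc of radius $\eta$.

We may *refine* a horn by decreasing $\eta$, multiplying $q$ by a positive integer $\gamma$, or adding $\gamma$ to $m$ or $\ell$. The last three operations substitute $(\sigma^\gamma,\tau^\gamma)$ for $(\sigma,\tau)$, $\sigma^\gamma\tau$ for $\tau$, and $\nu^\gamma u$ for $u$, respectively. Refinement preserves (10), and finitely many horns have a common refinement.

If $G(\sigma,\tau,0)\not\equiv0$, then after refinement

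$$g=\sigma^{\lambda}\tau^{\lambda'}V(\sigma,\tau,u),\qquad \lambda,\lambda'\in\mathbb Z, \tag{11}$$

where $V$ is a *unit*, that is, a nowhere vanishing holomorphic function. To see this, write

$$G(\sigma,\tau,0)=\tau^{\gamma'}\big(\sigma^\gamma V_0(\sigma)+\tau G_1(\sigma,\tau)\big),\qquad V_0(0)\ne0 .$$

Substituting $\sigma^\gamma\tau$ for $\tau$ makes this a monomial times a unit. After $\ell$ is increased enough, that monomial also divides $G(\sigma,\tau,u)-G(\sigma,\tau,0)$, with a quotient that vanishes at the origin. Decreasing $\eta$ gives (11).

A function of the form (11) has constant sign on the horn. If it is bounded there, then $\lambda,\lambda'\ge0$, so it is holomorphic at the origin.

**Lemma 3 (Generic regularity).** *Let $g:\mathbb R^{2+d}\to\mathbb R$ be definable. For almost every $c\in\mathbb R^d$, the function $g(\mu,\nu,c+w)$ is regular.*

*Proof.* Let $\Theta$ consist of the terms supplied by (F2), all their subterms, and $\theta\pm1$ for each such term or subterm $\theta$. Let $\mathcal B$ be the union of the boundaries of the sets $\{\theta=0\}$, $\theta\in\Theta$. By (F1) and Fubini's theorem, the slice $\{(\mu,\nu):(\mu,\nu,c)\in\mathcal B\}$ is null for almost every $c$. Fix such a $c$, and evaluate all terms at $(\mu,\nu,c+w)$.

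We first show that *a regular $\theta\in\Theta$ either vanishes on a horn or has the form (11).* Only the case $G(\sigma,\tau,0)\equiv0$ needs an argument. In that case $\theta(\mu,\nu,c)=0$ on the open base of the horn. Some such point lies outside $\mathcal B$, and is therefore interior to $\{\theta=0\}$. Thus $G$ vanishes on a nonempty real open set, and $G\equiv0$.

Next we prove by induction on terms that every $\theta\in\Theta$ is regular.

- Variables and constants are regular, as are sums and products of regular functions.
- The reciprocal of zero is zero. The reciprocal of (11) has the same form, and negative exponents can be absorbed in $\nu^{-P}$.
- A root of a zero or negative function is zero. For the $\gamma$th root of a positive function (11), multiply $q$ by $\gamma$. The exponents become divisible by $\gamma$, and the unit has a holomorphic root.
- Consider $\psi(\theta_1,\dots,\theta_l)$ with $\psi$ restricted analytic. The functions $\theta_i\pm1$ have constant signs on a common horn. The argument of $\psi$ is therefore always outside the cube or always inside it. In the first case the composite is zero. In the second, each $\theta_i$ is bounded and hence holomorphic at the origin. The argument at the origin lies in the closed cube, so the composite is holomorphic after decreasing $\eta$.

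All members of $\Theta$ now have constant signs on one horn. By (F2), $g$ equals a single regular term there. ∎

At level $j$, write $\mu(t)=t^{j!}$, $\nu(t)=t^{j\cdot j!}$, and $F_t=F_{\mu(t),\nu(t),c}$. Note that $t^{M_j}=\nu(t)^j$.

**Lemma 4 (Holomorphic solution map).** *For almost every $c\in\mathcal H$, there is a positive integer $\kappa$ with the following property. For every sufficiently large $j$, there is a holomorphic map $Y(t,e)$, with values in $\mathcal H_{\mathbb C}$, on*

$$\{(t,e)\in\mathbb C\times\mathcal H_{\mathbb C}:\ 0<|t|<0.9,\ \|e\|<|\nu(t)|^\kappa\}$$

*such that:*

1. *For real $t>0$ and real $e$, the vector $Y(t,e)$ is real and $F_t(Y(t,e))=Y(t,e)+e$.*
2. *$\|Y(t,e)\|\le|\nu(t)|^{-\kappa}$, and $Y(t,\cdot)$ is $|\nu(t)|^{-\kappa}$-Lipschitz.*
3. *The primal part $X(t)$ of $Y(t,0)$ extends holomorphically to $t=0$, with $X(0)=\mathbf x^*$ and $\|X(t)-\mathbf x^*\|_{\tilde W}\le\beta/2$.*

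*Proof.* Identify $\mathcal H$ with $\mathbb R^d$ by an orthonormal basis. For a positive integer $R$, let $\chi_R(\mu,\nu,c)=1$ if $\mu,\nu\in(0,1)$ and the primal part of $\zeta(\mu,\nu,c)$ has Frobenius norm less than $R$. Let $\chi_R=0$ otherwise. Put $\zeta_R=\zeta$ where $\chi_R=1$, and $\zeta_R=0$ elsewhere.

By Assumption 4 and (F1), $T$ is definable on $\{\|\mathbf x\|_{\mathrm F}<R\}$. Hence $\chi_R$ and $\zeta_R$ are definable. For almost every $c$, Lemma 3 applies to them, coordinatewise, for all $R$. Fix such a $c$ and an $R>\|\mathbf x^*\|_{\mathrm F}+1$.

On a suitable horn, $\chi_R$ is continuous and hence constant. For each small $\mu$, the horn contains $(\mu,\nu,0)$ for all small $\nu$. Lemma 2 shows that the constant is $1$. Thus, on a horn,

$$\zeta(\mu,\nu,c+\nu^\ell u)=\nu^{-P}G(\sigma,\tau,u)$$

with $G$ holomorphic and vector valued. At $u=0$ each primal coordinate is bounded, and after refinement it is zero or has the form (11). The primal part at $u=0$ is therefore holomorphic at $(\sigma,\tau)=(0,0)$. Its value there is $\mathbf x^*$, by Lemma 2. Decrease $\eta$ so that it stays within $\beta/2$ of $\mathbf x^*$, and so that $G$ and its derivative are bounded by a constant $C$ on the polydisc. None of these choices involves $j$.

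Set $\kappa=P+\ell+2$. For $j>\max\{q,m\}$, define

$$Y(t,e)=\nu(t)^{-P}\,G\big(t^{j!/q},\ t^{(j-m)j!/q},\ -\nu(t)^{-\ell}\Lambda^{-1}e\big),$$

where $\Lambda$ is formed from $\mu(t)$ and $\nu(t)$. The first two arguments are integer powers of $t$ and reproduce $\mu(t),\nu(t)$ in (9). Since $\|\Lambda^{-1}\|\le|\nu|^{-1}$, the third has norm at most $|\nu|$. For large $j$, all arguments lie in the polydisc and $C\le|\nu|^{-1}$ throughout $0<|t|<0.9$. This proves statements 2 and 3.

For real arguments with $t>0$, we have $Y(t,e)=\zeta(\mu,\nu,c-\Lambda^{-1}e)$. By (4), this gives statement 1. ∎

### 3.3. Accuracy of One Sweep

**Lemma 5 (Sweep accuracy).** *For almost every $c\in\mathcal H$, there is $j_0\ge2$ such that, for all $j\ge j_0$ and all $N\ge1$, the output $\mathbf v$ of* SWEEP$(j,N)$ *satisfies*

$$\|\mathbf v-\mathbf x^*\|_{\mathrm F}\le2^{-N}.$$

*This remains true if each $\mathbf x^+$ is computed with Frobenius error at most $2^{-K}$.*

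*Proof.* Fix $c$ as in Lemma 4. All largeness conditions on $j$ below are independent of $N$. In particular, take $j\ge2\kappa+1$ so large that $|\nu(t)|\le\beta/4$ on $|t|<0.9$. Then $M\ge54$. Put

$$h=\frac{4^M}{K}=\frac1{4^MN},\qquad Q=\frac1{16h}=4^{M-2}N,\qquad \varphi(t)=t(1+ht^M)^{-1/M},$$

using the principal branch. Extend the formula for $t_k$ to $k=3K$. Since $ht_k^M=1/k$, we have $t_{k+1}=\varphi(t_k)$. Also,

$$|\varphi(t)-t|\le\frac{2h|t|}{M}\,|\nu(t)|^j\qquad(|t|<0.9). \tag{12}$$

Write $\Delta g=g\circ\varphi-g$ and $Z_0(t)=Y(t,0)$.

*Step 1: two difference estimates.* If a holomorphic map $g$ is bounded by $A$ on a disc of radius $\varrho$ about $t$, the Schwarz lemma gives $\|g(t')-g(t)\|\le2A|t'-t|/\varrho$ on that disc.

Let $0<|t|<7/8$. The disc of radius $|t|/M$ about $t$ lies in the domain of $Z_0$. On it,

$$\|Z_0\|\le|\nu(t)|^{-\kappa}(1-1/M)^{-\kappa M/j}\le4|\nu(t)|^{-\kappa}.$$

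With (12), this gives

$$\|\Delta Z_0(t)\|\le16h|\nu(t)|^{j-\kappa}\le|\nu(t)|^{j-\kappa}. \tag{13}$$

Let $\mathbb D_l=\{|t|<7/8-lh\}$. If $g$ is holomorphic and bounded by $A$ on $\mathbb D_l$, the same argument with radius $h$ gives

$$\|\Delta g(t)\|\le A|\nu(t)|^j\qquad(t\in\mathbb D_{l+1}). \tag{14}$$

*Step 2: an almost invariant curve.* Starting from $w_0=0$, define for $0\le l\le Q$

$$e_l=\Delta Z_0+\Delta w_l,\qquad w_{l+1}(t)=Y(t,e_l(t))-Z_0(t).$$

We claim that $w_l$ is holomorphic on $\mathbb D_l$ and satisfies $\|w_l(t)\|\le2|\nu(t)|\le1/2$. If this holds for $l$, then (13) and (14) give, on $\mathbb D_{l+1}\setminus\{0\}$,

$$\|e_l(t)\|\le2|\nu(t)|^{j-\kappa}\le2|\nu(t)|^{\kappa+1}<|\nu(t)|^\kappa .$$

Hence $w_{l+1}$ is well defined and holomorphic there. The Lipschitz bound in Lemma 4 gives $\|w_{l+1}(t)\|\le2|\nu(t)|$. Its singularity at zero is removable, with value zero. This proves the claim.

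For $l\ge1$, the Lipschitz bound and (14) also give

$$\sup_{\mathbb D_{l+1}}\|w_{l+1}-w_l\|\le\tfrac12\sup_{\mathbb D_l}\|w_l-w_{l-1}\|.$$

Thus $\|w_{Q+1}-w_Q\|\le2^{-Q-1}$ on $\mathbb D_{Q+1}$, which contains the closed disc $|t|\le3/4$.

Set $Z=Z_0+w_{Q+1}$. For $0<t\le1/4$, all quantities in the construction are real. Statement 1 of Lemma 4 gives $F_t(Z(t))=Z(t)+e_Q(t)$, so

$$\|F_t(Z(t))-Z(\varphi(t))\|=\|\Delta(w_{Q+1}-w_Q)(t)\|\le2^{-Q}. \tag{15}$$

The primal part $\tilde X$ of $Z$ is holomorphic on $\mathbb D_{Q+1}$ and satisfies

$$\tilde X(0)=\mathbf x^*,\qquad \|\tilde X(t)-\mathbf x^*\|_{\tilde W}\le\beta. \tag{16}$$

*Step 3: the iterates follow this curve.* Let $\varepsilon_k=\|(\mathbf x^k,\mathbf y^k)-Z(t_k)\|$. Throughout the sweep,

$$\nu_k\ge(4^{-M}/3)^{1/j}\ge4^{-M}.$$

An error $\boldsymbol\delta$ in $\mathbf x^+$ changes the value of $T$ by $(\boldsymbol\delta,D\boldsymbol\delta)$. This has norm at most $\|\boldsymbol\delta\|_{\mathrm F}$, because $\tilde W+D=I-E\preceq I$. Since $K\ge Q$, Lemma 1 and (15) give

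$$\varepsilon_{k+1}\le(1-4^{-M})\varepsilon_k+2\cdot2^{-Q}.$$

For large $j$, we have $\varepsilon_K\le\|c\|+4^{M\kappa/j}\le4^M$. Moreover, $(1-4^{-M})^K\le\exp(-16Q)\le2^{-Q}$. Therefore

$$\varepsilon_k\le3\cdot4^M2^{-Q}\qquad(2K\le k\le3K). \tag{17}$$

*Step 4: extrapolation.* The numbers (5) are the Lagrange weights for evaluation at zero from the nodes

$$\hat t_l=t_{2K+lB}=\tfrac14(2+l/N)^{-1/M},\qquad 0\le l\le N .$$

They sum to one. Hermite's remainder formula, applied to $\tilde X-\mathbf x^*$, reads

$$\mathbf x^*-\sum_l\omega_l\tilde X(\hat t_l)=\frac1{2\pi\mathrm i}\oint_{|t|=3/4}\big(\tilde X(t)-\mathbf x^*\big)\prod_{l=0}^N\frac{-\hat t_l}{t-\hat t_l}\,\frac{dt}{t}.$$

Each factor in the product has modulus at most $1/2$. By (16), the right side has $\tilde W$-norm at most $\beta2^{-N-1}$.

The mean value theorem gives $|\hat t_l-\hat t_{l'}|\ge|l-l'|/(36MN)$. Hence

$$\sum_l|\omega_l|\le\sum_l\frac{(9MN)^N}{l!\,(N-l)!}=\frac{(18MN)^N}{N!}\le(49M)^N .$$

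By (17), replacing $\tilde X(\hat t_l)$ by $\mathbf x^{2K+lB}$ changes the weighted sum by at most

$$3\cdot4^M(49M)^N2^{-Q}\le\big(147\,M\,4^M\,2^{-4^{M-2}}\big)^N\le(\beta/4)^N\le\beta2^{-N-1}$$

once $j$ is large. Thus $\|\mathbf v-\mathbf x^*\|_{\tilde W}\le\beta2^{-N}$, which implies the Frobenius bound. ∎

### 3.4. Linear Convergence

**Theorem 1.** *Under Assumptions 1–4, the following holds for almost every anchor $c\in\mathcal H$, and hence with probability one in Algorithm 2. There are $C<\infty$ and $\rho\in(0,1)$, depending on the problem, the mixing matrices, $\alpha$, and $c$, such that*

$$\|\hat x^k_{(i)}-x^*\|_2\le C\rho^k\qquad\text{for all agents } i\text{ and all }k, \tag{18}$$

*where $x^*$ is the projection of $\bar a$ onto $\mathcal X^*$. The conclusion persists if each $\mathbf x^+$ in epoch $S$ is computed with Frobenius error at most $2^{-S}$.*

*Proof.* The random anchor has a density on $\mathcal H$, because $D$ maps onto $\{\mathbf y:\mathbf 1^{\mathrm T}\mathbf y=0\}$. Fix $c$ and $j_0$ as in Lemma 5. Every sweep in epoch $S$ has $K\le S$, so that lemma covers the allowed errors.

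Consider an epoch with $J\ge j_0$, and let $\mathbf v^j$ be the output of its sweep at level $j$. The numbers $N_j$ are nonincreasing in $j$. For $j_0\le j<J$, Lemma 5 gives

$$\|v^j_{(i)}-v^{j+1}_{(i)}\|_2\le2^{-N_j}+2^{-N_{j+1}}\le2^{1-N_{j+1}}.$$

By downward induction, no projection is active at these levels. After level $j_0$, the current vector is therefore $v^{j_0}_{(i)}$, which is within $2^{-N_{j_0}}$ of $x^*$. Each remaining level moves it by at most $2^{1-N_{j_0}}$, whatever that sweep returns. The epoch ends with error at most $2j_0\,2^{-N_{j_0}}$.

Epoch $S$ takes $\sum_{j\ge2}2B_jN_j\le S$ iterations, so all epochs through $S$ take fewer than $2S$. If $S$ is the last epoch completed after $k$ iterations, then $k<4S$. For all large $k$, it follows that

$$\|\hat x^k_{(i)}-x^*\|_2\le4j_0\,2^{-k/(2^{j_0+2}B_{j_0})}.$$

Enlarging the prefactor covers the remaining $k$. ∎

Accuracy $\epsilon$ thus requires $O(\log(1/\epsilon))$ gradient evaluations, proximal evaluations, and communication rounds. The proximal gradient steps need only $O(\log(1/\epsilon))$ correct digits.

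**Theorem 2.** *Let $T$ be a nonexpansive map on a Euclidean space. Suppose that $T$ has a fixed point and is definable on every closed ball. For almost every anchor $c$, the estimates of the scheme in Section 2.2 converge R-linearly to the fixed point nearest to $c$, with constants depending on $T$ and $c$.*

*Proof.* The map $(1-\mu)T+\mu c$ is a contraction, with factor $1-\mu\le1-\nu$ along a sweep. Browder's argument [13] replaces Lemma 2. Let $\zeta$ be the fixed point of this contraction, and let $z^\circ=Tz^\circ$. Monotonicity of $I-T$ gives $\langle c-\zeta,\zeta-z^\circ\rangle\ge0$, so $\|\zeta-c\|\le\|z^\circ-c\|$. Every cluster point of $\zeta$ as $\mu\downarrow0$ is fixed by $T$, and is therefore the fixed point nearest to $c$.

The proofs of Lemmas 4 and 5 and Theorem 1 now apply with $\Lambda=\mu I$, $\beta=1$, and the whole vector as the primal part. ∎

For example, Theorem 2 applies to the Douglas–Rachford map of any semidefinite program that has a primal-dual optimal pair with zero gap. Neither strict complementarity nor strict feasibility is needed.

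## 4. EXAMPLES AND LIMITS

**A slow instance for P-EXTRA.** Let $p=1$, $s_i=0$, and $r_i(x)=x^m/m$ with $m\ge4$ even. From a positive consensual start, (3) reduces to $x^{k+1}+\alpha(x^{k+1})^{m-1}=x^k$. Hence $x^k=\Theta(k^{-1/(m-2)})$. For every $m$, Theorem 1 gives XPG-EXTRA an almost sure linear rate with the same step size.

**An instance without multipliers.** Let $n=p=2$. Let $r_1,r_2$ be the indicators of the unit discs centered at $(0,1)$ and $(0,-1)$, and take $s_1(x)=x_1$ and $s_2=0$. The origin is the only feasible point. Both normal cones there are vertical, while the gradient is horizontal. The optimality system in [1, Lemma 1] therefore has no solution, and $T$ has no fixed point. Theorem 1 still applies.

The last result shows that Assumption 4 cannot simply be dropped. Call an algorithm *continuous* if, for each value of its random input, each estimate depends continuously on the gradients $\nabla s_i$ in the uniform norm. XPG-EXTRA is continuous, since its estimates come from finitely many gradient evaluations, linear operations, proximal maps, and projections onto balls.

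**Proposition 1.** *Fix a continuous algorithm, $L>0$, and positive numbers $\delta_k\to0$. There is a convex instance with $p=1$, $r_i=0$, identical $L$-smooth $s_i$, and a unique minimizer $x^*$ such that, with probability at least $1/4$, $|\hat x^k_{(1)}-x^*|>\delta_k$ for infinitely many $k$.*

*Proof.* We construct the common derivative $g=s_i'$. For a compact interval $\mathcal I$, let $\psi_{\mathcal I}(x)$ be $x-\operatorname{proj}_{\mathcal I}x$ truncated to $[-1,1]$. This function is nondecreasing, $1$-Lipschitz, and zero exactly on $\mathcal I$. Start with $\mathcal I_0=[0,1]$ and $g_0=(L/2)\psi_{\mathcal I_0}$.

Suppose that $g_m$ vanishes exactly on an interval $\mathcal I_m$ of length $3^{-m}$. Choose $k_m$, larger than all earlier choices, with $\delta_{k_m}<3^{-m}/12$. Let $\xi$ be agent 1's estimate at time $k_m$ on input $g_m$. It is always at distance at least $3^{-m}/6$ from one of the two outer thirds of $\mathcal I_m$. Let $\mathcal I_{m+1}$ be a closed outer third for which this has probability at least $1/2$.

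By continuity and dominated convergence, there is $\eta_m>0$ with the following property: for each admissible derivative within $\eta_m$ of $g_m$, the estimate at time $k_m$ is within $3^{-m}/12$ of $\xi$ with probability at least $3/4$. Set

$$g_{m+1}=g_m+2^{-m-2}\min\{L,\eta_0,\dots,\eta_m\}\,\psi_{\mathcal I_{m+1}}.$$

The limit $g$ is nondecreasing and $L$-Lipschitz, and $\|g-g_m\|_\infty\le\eta_m$ for every $m$. Its only zero is the point $x^*\in\bigcap_m\mathcal I_m$. On input $g$, the error at time $k_m$ is at least $3^{-m}/12>\delta_{k_m}$ with probability at least $1/4$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1/4$. ∎

The constants in Theorem 1 are not practical: the first epoch alone takes $2^{33}$ iterations, and we give no effective bound on $j_0$. Some dependence on the instance is unavoidable in view of the worst-case lower bounds in [4, 7]. It remains open how far these constants can be reduced, and whether the exceptional set of anchors can be removed.
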